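# Pose Filtering on SE(3) with Guaranteed Performance: Upper and Lower Bounds on the Number of Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a pose filter on $\mathbb{SE}(3)$ that meets prescribed transient and steady-state bounds while requesting pose measurements only at isolated instants of its own choosing. The velocity is measured at all times, up to a constant bias with a known bound. Each pose measurement has an arbitrary error of size at most $\varepsilon$. For any $\rho\in(2\varepsilon,1)$ and any initial estimate, the error stays within $2\rho$ after a time chosen by the user. With exact measurements, the pose and the bias are recovered in finite time. On motions with bounded position, the filter uses $O(t^{20/\ln(1/\rho)}\ln^8t)$ measurements up to time $t$, and $O(t^{6/7})$ if $\rho>6\varepsilon$. Conversely, let $\varepsilon$ be small and $t\ge\exp(\ln^2(1/\varepsilon))$. Then every deterministic filter with a fixed steady-state attitude bound below $90^\circ$ needs at least $t^{1/(20\ln(\varepsilon^{-1}\ln t))}$ measurements in the worst case. The optimal exponent is therefore of order $1/\ln(1/\varepsilon)$ for such horizons up to $\exp(1/\varepsilon)$. The results concern the number of measurements, not the computational cost.

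## I. Introduction

The attitude and the position of a rigid body together form its pose. Aerial, underwater and space vehicles infer the pose from velocity sensors, which are biased, and from observations of known directions and landmarks, which are noisy. A single set of observations gives an algebraic reconstruction [3], and a filter combines these reconstructions with the velocity.

Nonlinear complementary filters do this directly on $\mathbb{SO}(3)$ [4] and $\mathbb{SE}(3)$ [5], and converge from almost all initial conditions. Global exponential convergence of the pose and bias estimates was obtained with a hybrid observer in [6], and with an observer in the ambient matrix space in [7].

Hashim, Brown and McIsaac [1], [2] brought the prescribed performance functions of [8] to this problem. Theorem 1 of [1] states that, under a constant velocity bias, the error respects prescribed decreasing bounds and tends to zero from almost all initial conditions. It assumes that the vector and landmark measurements are exact and available at every instant. The recent reset observer of [9] enforces a prescribed residual bound for linear systems, and also monitors the output continuously.

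Observers for intermittent measurements [10], [11] assume an upper bound on the time between samples, so their number of measurements grows linearly with time. Set-valued observers give error bounds for attitude and gyro bias under bounded noise [12], and have self-triggered versions for linear parameter-varying systems [13]. These are the closest designs to the present one. To the author's knowledge, no earlier work guarantees pose performance with a sublinear number of noisy measurements, or bounds the necessary number from below.

This paper improves Theorem 1 of [1] in three ways.

1. Prescribed performance holds for the true error, with noisy measurements taken at isolated instants and with no exceptional initial attitude. For exact measurements, convergence takes finite time and includes the bias.
2. For bounded position and $\rho>6\varepsilon$, the average measurement rate tends to zero. The exponent of the measurement count also tends to zero with $\rho$. No excitation condition and no bound on the angular velocity is needed.
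3. For small $\varepsilon$ and $\rho=3\varepsilon$, the order of this exponent is optimal among deterministic filters on horizons between $\exp(\ln^2(1/\varepsilon))$ and $\exp(1/\varepsilon)$. At a fixed small $\varepsilon$, no such filter has a polylogarithmic worst-case count, although only twelve constants are unknown.

There are two costs. The filter uses a bound on the bias, which [1] does not (see Remark 2). It also stores the velocity record and solves nonconvex optimization problems, so it is much heavier than the filter of [1].

Several tools are borrowed. Querying only when the consistent hypotheses disagree is standard in learning theory [14]. Lemma 2 combines the determinant argument for the eluder dimension [15] with Alon's powering trick [16]. Lemma 1 is inspired by Yomdin's bound on the local complexity of analytic maps [17]. Lemma 3 uses nested commutators, as in ensemble control [18] and the Solovay–Kitaev algorithm [19]. All three lemmas are proved here.

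Section II fixes the notation, and Section III formulates the problem. Section IV gives the filter and its analysis. Section V proves the lower bound, and Section VI concludes.

## II. Preliminaries of SE(3)

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix. For $R\in\mathbb{SO}(3)$, $P\in\mathbb R^3$ and $\mathcal Y=(\Omega,V)\in\mathbb R^6$, write

$$
T=\begin{bmatrix}R&P\\0&1\end{bmatrix}\in\mathbb{SE}(3),\qquad
[\mathcal Y]_\wedge=\begin{bmatrix}[\Omega]_\times&V\\0&0\end{bmatrix},
$$

where $[\Omega]_\times v=\Omega\times v$. The rotation angle $\angle R\in[0,\pi]$ is subadditive under products and invariant under inversion and conjugation. The normalized Euclidean distance is $\|R\|_I=\frac14\mathrm{Tr}\{\mathbf I_3-R\}=\sin^2(\angle R/2)$.

If the last row of $M$ is zero, then $\|TM\|=\|M\|$. Hence

$$
d(T_1,T_2):=\|T_1T_2^{-1}-\mathbf I_4\|=\|T_1^{-1}-T_2^{-1}\|
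$$

is a metric, and $\big|\|P_1\|-\|P_2\|\big|\le d(T_1,T_2)$. Put $|T|=d(T,\mathbf I_4)=|T^{-1}|$ and $\boldsymbol e(T)=(\|R\|_I,P)\in\mathbb R^4$. Then $|T|^2=8\|R\|_I+\|P\|^2$. Since $\|T_1T_2-T_1\|=|T_2|$,

$$
|T_1T_2|\le|T_1|+|T_2|,\qquad |\boldsymbol e_i(T_1T_2)|\le|\boldsymbol e_i(T_1)|+|T_2|. \tag{1}
$$

Also, $\|MT\|\le(1+|T|)\|M\|$ for every $M$, and $\|[\mathcal Y]_\wedge T^{-1}\|\le(2+\|P\|)\|\mathcal Y\|$.

If $\dot T_i=T_i[\mathcal Y_i]_\wedge$ for $i=1,2$, then almost everywhere

$$
\frac{d}{dt}(T_1T_2^{-1})=T_1[\mathcal Y_1-\mathcal Y_2]_\wedge T_2^{-1},\qquad
\Big|\frac{d}{dt}d(T_1,T_2)\Big|\le(2+\|P_2\|)\|\mathcal Y_1-\mathcal Y_2\|. \tag{2}
$$

For a scalar or matrix polynomial $p$, let $\|p\|_1$ be the sum of the norms of its coefficients. This norm is submultiplicative.

## III. Problem Formulation

### A. Pose Dynamics and Measurements

As in Theorem 1 of [1], the pose and the measured velocity satisfy

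$$
\dot T=T[\mathcal Y]_\wedge,\qquad \mathcal Y_m=\mathcal Y+b, \tag{3}
$$

where $b\in\mathbb R^6$ is an unknown constant.

**Assumption 1.** The signal $\mathcal Y_m$ is locally integrable and available at all times, and $\|b\|\le B$ for a known $B>0$.

**Assumption 2.** At each instant $t_k$ that it chooses, the filter obtains $T_y(t_k)\in\mathbb{SE}(3)$ with $d(T_y(t_k),T(t_k))\le\varepsilon$, for a known $\varepsilon>0$.

The measurement error is otherwise arbitrary, so it may contain both bias and noise.

Assumption 2 fits the reconstruction used in [1]. There $R_y$ is computed from vector measurements, and known landmarks $v_j$ are observed as $v_j^{\mathcal B}=R^\top(v_j-P)+n_j$. The reconstructed position is $P_y=\sum_jk_j(v_j-R_yv_j^{\mathcal B})$, with $\sum_jk_j=1$. The translation part of $T_yT^{-1}$ is then

$$
(\mathbf I_3-R_yR^\top)\sum_jk_jv_j-R_y\sum_jk_jn_j .
$$

Bounds on the attitude and landmark errors thus give a value of $\varepsilon$ that does not depend on the position of the body.

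### B. Prescribed Performance

For an estimate $\hat T$, let $\tilde T=\hat TT^{-1}$ and $\boldsymbol e(t)=\boldsymbol e(\tilde T(t))$. This is the error vector of [1]. Prescribed performance means that

$$
|\boldsymbol e_i(t)|<\xi_i(t):=(\xi_i^0-\xi_i^\infty)\exp(-\ell_it)+\xi_i^\infty,\qquad t\ge0,\quad i=1,\dots,4, \tag{4}
$$

where $\xi_i^0\ge\xi_i^\infty>0$ and $\ell_i>0$. The factors $\underline\delta_i=\bar\delta_i$ of [1] are absorbed in $\xi_i$.

A *filter* is a deterministic rule that chooses the instants $t_k$ and the estimate causally from the data. Let $N(t)$ be the number of its measurements in $[0,t]$. The aim is to ensure (4) with $N(t)$ small.

Two lemmas are needed to count measurements. The first says that a transition matrix that stays near the identity is close to a polynomial of low degree in the parameters.

**Lemma 1.** Let $\Phi_x(u,s)$ be the transition matrix of $\dot F=\sum_{l=1}^6x_lA_l(t)F$ on $[s_0,s_1]$. Let $0<q\le1/64$, $L=\lfloor q^{-1/2}/4\rfloor$ and $D=3^n$, where the integer $n\ge0$ satisfies

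$$
\int_{s_0}^{s_1}\sum_l\|A_l\|\,dt\le L^nq/2 .
$$

Let $X\subset[-1,1]^6$ be any set such that $\|\Phi_x(u,s)-\mathbf I\|\le q$ for all $x\in X$ and $s_0\le s\le u\le s_1$. Then for every integer $j\ge0$ there is a matrix polynomial $p_j$ with

$$
\deg p_j\le Dj,\qquad \|p_j\|_1\le q^{-(D-1)j},\qquad
\sup_{x\in X}\|\Phi_x(s_1,s_0)-\mathbf I-p_j(x)\|\le q^{j+1}.
$$

**Proof.** See Appendix A.

**Lemma 2.** Let $x_1,\dots,x_J\in[-1,1]^6$. Let $f_1,\dots,f_J$ be real polynomials of degree at most $D$ with $\|f_i\|_1\le Q$. Suppose that $|f_i(x_i)|\ge1$ for all $i$, and that $|f_i(x_j)|\le\kappa<1$ whenever $j>i$. If $m$ is a positive integer with $J\kappa^{2m}\le1$, then

$$
J\le3(Dm+1)^6\ln(1+JQ^{2m}).
$$

**Proof.** See Appendix B.

## IV. Nonlinear Pose Filter on SE(3) with Prescribed Performance

Choose the design parameters

$$
2\varepsilon<\rho<1,\qquad 0<\eta\le\min\{1/6,\ \rho-2\varepsilon\}. \tag{5}
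$$

A *hypothesis* is a pair $\theta=(S,\beta)$ with $S\in\mathbb{SE}(3)$ and $\|\beta\|\le B$. Its trajectory $T_\theta$, with position $P_\theta$, solves $\dot T_\theta=T_\theta[\mathcal Y_m-\beta]_\wedge$ from $T_\theta(0)=S$.

After the measurement at $t_k$, define

$$
r_k(\theta)=\max_{j\le k}d(T_\theta(t_j),T_y(t_j)),\qquad
\mathcal K_k=\{\theta:r_k(\theta)\le\varepsilon\},\qquad
\theta_k=(S_k,\beta_k)\in\arg\min_{\mathcal K_k}r_k. \tag{6}
$$

The sets $\mathcal K_k$ are compact and decreasing, and they contain the true hypothesis $(T(0),b)$. Thus a minimizer exists. Ties are broken by any fixed rule.

Define the continuous functions

$$
s_k(t)=\max_{\theta\in\mathcal K_k}d(T_\theta(t),T_{\theta_k}(t)),\qquad
c_k(t)=\int_{t_k}^t\big(\|\mathcal Y_m\|+2B(2+\|P_{\theta_k}\|)\big)\,ds .
$$

The measurement instants are given by

$$
t_0=0,\qquad c_0(t_1)=\eta,\qquad t_{k+1}=\inf\{t>t_k:s_k(t)=\rho\}\quad(k\ge1), \tag{7}
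$$

with $\inf\emptyset=\infty$. Evaluating (7) requires only the velocity and the earlier measurements.

For $G\in\mathbb{SE}(3)$ and $\sigma\in[0,1]$, let $G^{(\sigma)}$ be obtained by multiplying the rotation angle and the translation of $G$ by $\sigma$. The rotation axis is kept, with either orientation for a half turn. Starting from an arbitrary $\hat T(0)$, the estimates for $t_k\le t<t_{k+1}$ are

$$
\begin{aligned}
\hat T(t)&=G_k^{(\sigma_k(t))}T_{\theta_k}(t),& \hat b(t)&=\beta_k,\\
G_k&=\hat T(t_k^-)T_{\theta_k}(t_k)^{-1},\qquad& \sigma_k(t)&=\max\{0,\,1-c_k(t)/\eta\},
\end{aligned} \tag{8}
$$

where $\hat T(0^-)=\hat T(0)$. The factor $G_k^{(\sigma_k)}$ carries the estimate continuously onto the new best-fitting trajectory.

The measurement count is expressed through

$$
\Lambda(t)=12B\int_0^t(2+\|P\|)\,ds,\qquad \Gamma(t)=\frac{1+\Lambda(t)}{\varepsilon}.
$$

Note that $\Gamma(t)=O(t)$ if $P$ is bounded, and $\Gamma(t)=O(t^2)$ if $V$ is bounded.

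**Theorem 1.** Consider (3) under Assumptions 1 and 2, coupled with the filter (5)–(8). For every $\hat T(0)\in\mathbb{SE}(3)$ the following statements hold.

(i) The instants $t_k$ have no finite accumulation point, $\hat T$ is continuous, $\|\hat b\|\le B$, and $t_1\le\eta/(4B)$. The error satisfies

$$
|\boldsymbol e_i(t)|\le|\boldsymbol e_i(0)|+2\rho\quad(t\le t_1),\qquad |\tilde T(t)|\le2\rho\quad(t\ge t_1).
$$

In particular, (4) holds provided that

$$
\xi_1^\infty>\rho^2/2,\qquad \xi_2^\infty,\xi_3^\infty,\xi_4^\infty>2\rho,\qquad |\boldsymbol e_i(0)|+2\rho<\xi_i\big(\eta/(4B)\big)\quad(i=1,\dots,4). \tag{9}
$$

(ii) If the measurements are exact, then $\hat T(t)=T(t)$ and $\hat b(t)=b$ for all $t\ge\eta/(2B)$.

(iii) There is a constant $C$, depending only on $\rho/\varepsilon$, such that for all $t\ge0$

$$
N(t)\le C\,\Gamma(t)^{20/\ln(1/\rho)}\,\ln^8\Gamma(t). \tag{10}
$$

If $\rho>6\varepsilon$, then also

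$$
N(t)\le C\,\Gamma(t)^{6/7}. \tag{11}
$$

**Proof.** Throughout, $C$ denotes constants that depend only on $\rho/\varepsilon$.

*Step 1: performance.* By (6), $s_k(t_k)\le2\varepsilon$. By (2),

$$
s_k(t)\le2\varepsilon+2B\int_{t_k}^t(2+\|P_{\theta_k}\|)\,ds\le2\varepsilon+c_k(t). \tag{12}
$$

Together with (5) and (7), this gives $s_k\le\rho$ on $[t_k,t_{k+1}]$ for every $k\ge0$. It also gives $c_k(t_{k+1})\ge\eta$ whenever $t_{k+1}$ is finite.

The true hypothesis lies in $\mathcal K_k$, so $d(T_{\theta_k},T)\le\rho$ and $\|P_{\theta_k}\|\le\|P\|+1$ on this interval. Hence (12) gives $\Lambda(t_{k+1})-\Lambda(t_k)\ge\rho-2\varepsilon$ for $k\ge1$. Therefore

$$
N(t)\le2+\frac{\Lambda(t)}{\rho-2\varepsilon}\le C\Gamma(t), \tag{13}
$$

and the instants do not accumulate. Since $\dot c_k\ge4B$, one has $t_1\le\eta/(4B)$.

On $[t_k,t_{k+1})$ the error is $\tilde T=G_k^{(\sigma_k)}(T_{\theta_k}T^{-1})$, with $|T_{\theta_k}T^{-1}|\le\rho$. Replacing $G$ by $G^{(\sigma)}$ increases neither $|G|$ nor any $|\boldsymbol e_i(G)|$.

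For $k=0$ one has $G_0=\tilde T(0)\,T(0)T_{\theta_0}(0)^{-1}$. Two applications of (1) give $|\boldsymbol e_i(t)|\le|\boldsymbol e_i(0)|+2\rho$.

For $k\ge1$ one has $\sigma_{k-1}(t_k)=0$ and $\theta_k\in\mathcal K_{k-1}$. Thus $|G_k|\le s_{k-1}(t_k)\le\rho$, and (1) gives $|\tilde T|\le2\rho$. Since $\boldsymbol e_1\le|\tilde T|^2/8$, this proves (i).

*Step 2: exact measurements.* For $k\ge1$ the minimum of $r_k$ is zero, so $T_{\theta_k}$ agrees with $T$ at $0$ and at $t_1$. Let $U_\beta=T_{(\mathbf I_4,\beta)}$. On $[0,t_1]$,

$$
|U_\beta|\le\sqrt2\int_0^{t_1}(\|\mathcal Y_m\|+B)\,ds\le\sqrt2\,\eta<\tfrac14 .
$$

Put $M=[\beta_k-b]_\wedge$. Since $U_{\beta_k}(t_1)=U_b(t_1)$, (2) gives $\int_0^{t_1}U_{\beta_k}MU_b^{-1}\,ds=0$. The integrand differs from $M$ by at most $(|U_{\beta_k}|+|U_b|)\|M\|\le\|M\|/2$. Hence $M=0$, and $\theta_k=(T(0),b)$ for every $k\ge1$.

The function $\sigma_1$ vanishes by time $t_1+\eta/(4B)$, and $G_k=\mathbf I_4$ for $k\ge2$. This proves (ii).

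*Step 3: each triggered measurement rejects a hypothesis.* Fix $t$ with $N(t)\ge3$, and put $\gamma=\rho/2-\varepsilon>0$. Consider the indices $i\ge2$ with $t_i\le t$.

By (7), two hypotheses of $\mathcal K_{i-1}$ have trajectories at distance $\rho$ at time $t_i$. One of them, denoted by $\vartheta_i$, is then at distance at least $\rho/2$ from $T_y(t_i)$. For $j>i$ one has $\vartheta_j\in\mathcal K_i$. Thus

$$
d(T_{\vartheta_i}(t_i),T_y(t_i))\ge\varepsilon+\gamma,\qquad
d(T_{\vartheta_j}(t_i),T_y(t_i))\le\varepsilon\quad(j>i). \tag{14}
$$

Write the bias of $\vartheta_j$ as $b+2Bx_j$, so that $\|x_j\|\le1$. Let $F_j=TT_{\vartheta_j}^{-1}$. By (2),

$$
\dot F_j=2B\,T[x_j]_\wedge T^{-1}F_j .
$$

This equation has the form of Lemma 1, with $\sum_l\|A_l\|\le\dot\Lambda$.

Up to time $t_j$, both $T_{\vartheta_j}$ and $T$ are within $\rho$ of the current best-fitting trajectory. Hence

$$
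|F_j(s)|\le2\rho\qquad(0\le s\le t_j). \tag{15}
$$

*Step 4: proof of (10).* If $\rho>\exp(-20)$, then (10) follows from (13). Otherwise put $q=5\rho$ and $L=\lfloor q^{-1/2}/4\rfloor$. Then

$$
\ln L\ge\tfrac12\ln(1/\rho)-2.2\ge\tfrac{7\ln3}{20}\ln(1/\rho).
$$

Write $\Gamma=\Gamma(t)$. Let $n$ be the least integer with $L^n\ge\Gamma$, and let $D=3^n$. Then $\Lambda(t)\le L^nq/2$ and

$$
D^7\le3^7\,\Gamma^{20/\ln(1/\rho)}. \tag{16}
$$

For $j\ge i$ and $0\le s\le u\le t_i$, (15) gives

$$
\|\Phi_{x_j}(u,s)-\mathbf I_4\|=\|(F_j(u)-F_j(s))F_j(s)^{-1}\|\le4\rho(1+2\rho)\le q .
$$

So Lemma 1 applies on $[0,t_i]$ with $X=\{x_j:j\ge i\}$. Let $j_0$ be the least positive integer with $5\rho\,2^{-j_0}\le\gamma/16$. It depends only on $\rho/\varepsilon$. The lemma gives a polynomial $p^{(i)}$ of degree at most $Dj_0$, with $\|p^{(i)}\|_1\le q^{-Dj_0}$ and

$$
\|\Phi_{x_j}(t_i,0)-\mathbf I_4-p^{(i)}(x_j)\|\le\gamma/16\qquad(j\ge i).
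$$

The matrices $F_j(0)$ lie within $2\varepsilon$ of $\mathbf I_4$. Divide this ball into at most $C$ cells of diameter at most $\gamma/8$. It suffices to bound the number $J$ of indices $j$ for which $F_j(0)$ lies in a given cell.

Let $F^*$ be one of the matrices $F_j(0)$ in that cell. Recall that $F_j(t_i)=\Phi_{x_j}(t_i,0)F_j(0)$ and $\Phi_{x_j}(t_i,0)\in\mathbb{SE}(3)$. For indices $i\le j$ of the cell it follows that

$$
\|F_j(t_i)-(\mathbf I_4+p^{(i)}(x_j))F^*\|\le\frac\gamma8+(1+|F^*|)\frac{\gamma}{16}\le\frac\gamma4. \tag{17}
$$

Put $M_i=T(t_i)T_y(t_i)^{-1}$, so that $\|F_j(t_i)-M_i\|=d(T_{\vartheta_j}(t_i),T_y(t_i))$. Define the real polynomials

$$
f_i(x)=\frac{\|(\mathbf I_4+p^{(i)}(x))F^*-M_i\|^2}{(\varepsilon+3\gamma/4)^2}.
$$

By (14) and (17), the indices of the cell satisfy

$$
f_i(x_i)\ge1,\qquad 0\le f_i(x_j)\le\kappa:=\Big(\frac{\varepsilon+\gamma/4}{\varepsilon+3\gamma/4}\Big)^2<1\quad(j>i).
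$$

The number $\kappa$ depends only on $\rho/\varepsilon$. Also $\deg f_i\le2Dj_0$, and $\|f_i\|_1\le\Gamma^{CD}$ because $1/q\le1/\varepsilon\le\Gamma$.

By (13), there is a positive integer $m\le C\ln\Gamma$ with $J\kappa^{2m}\le1$. Lemma 2 now gives

$$
J\le C(D\ln\Gamma)^6\cdot D\ln^2\Gamma .
$$

Summing over the cells and using (16) proves (10).

*Step 5: proof of (11).* Now $\gamma>2\varepsilon$. Let $\Delta_i=\Lambda(t_i)-\Lambda(t_{i-1})$ and take $j>i$. The distance between $T_{\vartheta_i}$ and $T_{\vartheta_j}$ is at most $2\varepsilon$ at $t_{i-1}$, and at least $\gamma$ at $t_i$ by (14). By (2) and (15), it grows at a rate of at most $\dot\Lambda\|x_i-x_j\|$. Hence

$$
\|x_i-x_j\|\ge(\gamma-2\varepsilon)/\Delta_i\qquad(j>i).
$$

Let $J=N(t)-2$. At least $J/2$ indices have $\Delta_i\le2\Lambda(t)/J$. Their points $x_i$ lie in the unit ball of $\mathbb R^6$, with mutual distances at least $a=(\gamma-2\varepsilon)J/(2\Lambda(t))$. Comparing volumes gives

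$$
J/2\le(1+2/a)^6\le(1+C\Gamma/J)^6 .
$$

Since $J\le C\Gamma$ by (13), it follows that $J^7\le C\Gamma^6$. This proves (11). ∎

**Remark 1.** With exact measurements, every $\varepsilon>0$ is admissible. Small $\varepsilon$, $\rho$ and $\eta$ then satisfy (9) for any performance functions with $|\boldsymbol e_i(0)|<\xi_i^0$. With noise, a steady-state error of order $\varepsilon$ cannot be avoided, since a constant position offset of size $\varepsilon$ is undetectable. The constant 20 is not optimized: (10) is informative only for very small $\rho$, while (11) covers moderate noise.

**Remark 2.** The bound $B$ can be computed from data if $\varepsilon<1/8$ and $T_y$ is available continuously, as in [1], on a short initial interval $[0,\tau]$. Choose $\tau>0$ so that $\|R_y(t)-R_y(0)\|\le1/4$ on this interval. By (3),

$$
[b]_\wedge\int_0^\tau T^{-1}ds=T(\tau)^{-1}-T(0)^{-1}+\int_0^\tau[\mathcal Y_m]_\wedge T^{-1}ds .
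$$

Each $T^{-1}$ is known to within $\varepsilon$, and the upper left block of $\tau^{-1}\int_0^\tau T^{-1}ds$ is within $1/2$ of a rotation. The integral on the left therefore has an inverse with a computable bound. This yields a value of $B$, with which the filter can be started at time $\tau$.

**Remark 3.** Suppose that $\mathcal Y_m$ also contains noise of norm at most $\nu$, and that $\|P\|\le\bar p$, with $\nu$ and $\bar p$ known. Run (5)–(7) with $2\varepsilon$ in place of $\varepsilon$, and restart with period $\varepsilon/(\nu(2+\bar p))$.

By (2), in each period $T$ stays within $\varepsilon$ of the trajectory that has the same starting pose and velocity $\mathcal Y_m-b$. The analysis above applies to that trajectory, with $\Gamma\le1/(2\varepsilon)+12B/\nu$. Hence the prediction $T_{\theta_k}$ stays within $\rho+\varepsilon$ of $T$. As $\nu\to0$, the average measurement rate is $O(\nu^{1-\alpha})$ for every $\alpha>20/\ln(1/\rho)$, and $O(\nu^{1/7})$ if $\rho>12\varepsilon$.

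## V. Measurements Required by Any Filter

The lower bound uses a motion that keeps many possible biases hidden within the noise and exposes them one at a time. It is built from the following sequence of rotations.

**Lemma 3.** There is an absolute constant $m_0$ with the following property. For all integers $m\ge m_0$ and $n\ge1$, there are $x_*\in[1/2,2]$ and unit vectors $u_1,\dots,u_K$, with $K\le7m(8m)^n$, such that the products

$$
W_l(x)=\exp\Big(\frac{x[u_l]_\times}{4m}\Big)\cdots\exp\Big(\frac{x[u_1]_\times}{4m}\Big)
$$

satisfy $\angle W_K(x_*)\ge\pi-1/m$ and, for $0<x\le x_*$ and $l\le K$,

$$
\angle W_K(x)\le7(x/x_*)^{(3/2)^n},\qquad
\angle W_l(x)\le7(x/x_*)^{(3/2)^n}+\frac{9n}{m}.
$$

**Proof.** See Appendix C.

**Theorem 2.** Fix $B>0$, $\bar\Omega>0$ and a performance function $\xi_1$ with $\xi_1^\infty<1/2$. There is $\varepsilon_0>0$ such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $H\ge\exp(\ln^2(1/\varepsilon))$.

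Suppose that a filter ensures $\boldsymbol e_1<\xi_1$ on $[0,H]$ for all motions with $T(0)=\mathbf I_4$, $V=0$ and $\|\Omega\|\le\bar\Omega$, and for all biases and errors allowed by Assumptions 1 and 2. Then on one such motion, with zero bias and exact measurements,

$$
N(H)\ge H^{1/(20\lambda)},\qquad \lambda=\ln(\varepsilon^{-1}\ln H). \tag{18}
$$

**Proof.** *Step 1: parameters.* Choose $t_*\ge0$ and $\alpha_*<\pi/2$ such that $\xi_1(t)\le\sin^2(\alpha_*/2)$ for $t\ge t_*$. Put

$$
n=\Big\lfloor\frac{\ln H}{4\lambda}\Big\rfloor,\qquad
m=\Big\lceil\frac{100n}{\varepsilon}\Big\rceil,\qquad
J=\lfloor(3/2)^{n/2}\rfloor .
$$

For small $\varepsilon$, the ratio $(\ln H)/\lambda$ increases with $H$, and so is at least $\frac12\ln(1/\varepsilon)$. Also $\frac18\ln\frac32>\frac1{20}$ and $\ln(8m)\le\lambda+7$. Hence, if $\varepsilon_0$ is small enough, then uniformly in $H$,

$$
J\ge H^{1/(20\lambda)}\ge\varepsilon^{-1/40},\qquad 7J\exp(-J)\le\frac{\varepsilon}{10},\qquad (8m)^{3n}\le H. \tag{19}
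$$

One may also assume $m\ge m_0$ and $\pi-\varepsilon>2\alpha_*$.

Take $x_*$ and $u_1,\dots,u_K$ from Lemma 3, and let $a_3=(0,0,1)^\top$. Define

$$
\omega_0=\min\{B,\bar\Omega/2\},\qquad t_a=t_*+\frac{\pi JK}{\omega_0},\qquad
\mu_i=\frac{\varepsilon}{10t_a}\exp(-i/J)\quad(i=1,\dots,J).
$$

*Step 2: the nominal motion.* The body rests until $t_*$, performs $J$ stages, and then rests again. In stage $i$, for $l=1,\dots,K$ in turn, it rotates at speed $\omega_0$ by the shortest rotation that makes $Ra_3=u_l$, and then pauses for time $x_*/(4m\mu_i)$. The bias is zero and the measurements are exact.

The initial rest and all the turns together take at most $t_a$. Each pause takes at most $t_a$, because $m\varepsilon\ge100$. The stages therefore end by time

$$
t_a(1+JK)\le C'(JK)^2\le C'(3/2)^n(8m)^{2n+2},
$$

where $C'$ depends only on $t_*$ and $\omega_0$. For small $\varepsilon_0$ this is at most $(8m)^{3n}\le H$.

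*Step 3: the alternatives.* Alternative $j$ has the same initial pose and the same measured velocity as the nominal motion, but gyro bias $\mu_ja_3$. It is admissible because $\mu_j\le\omega_0$. If $R_j$ is its attitude, then $E_j=RR_j^\top$ satisfies

$$
\dot E_j=\mu_j[Ra_3]_\times E_j,\qquad E_j(0)=\mathbf I_3 .
$$

Write $E_j(t)$ as a product of factors, one for each phase of the motion. Deleting the factors of the initial rest and of the turns changes $\angle E_j(t)$ by at most $\mu_jt_a\le\varepsilon/10$.

The pauses of stage $i$ give exactly the factors of Lemma 3 with $x=x_*\exp(-(j-i)/J)$. If $i<j$, then $(x/x_*)^{(3/2)^n}\le\exp(-J)$, and an unfinished pause contributes an angle of at most $1/m$. So at all times up to the start of stage $j$,

$$
\angle E_j\le\frac{\varepsilon}{10}+7J\exp(-J)+\frac{10n}{m}\le\frac{3\varepsilon}{10}.
$$

Both positions are zero, so the two poses are at distance at most $\sqrt2\,\angle E_j\le\varepsilon$. Up to the start of stage $j$, the nominal pose is thus an admissible measurement for alternative $j$.

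At the end of stage $j$,

$$
\angle E_j\ge\pi-\frac1m-\frac{\varepsilon}{10}-7J\exp(-J)\ge\pi-\varepsilon>2\alpha_* . \tag{20}
$$

*Step 4: each stage forces a measurement.* Regard each stage as an interval that is open on the left and closed on the right. Suppose that, on the nominal motion, the filter requests no measurement in stage $j$.

Then all its data up to the end of that stage are also admissible for alternative $j$. On these data it makes the same requests and produces the same estimate. At the end of the stage, this estimate must be within angle $\alpha_*$ of both $R$ and $R_j$, which contradicts (20).

Hence $N(H)\ge J$, and (19) gives (18). ∎

For fixed $\varepsilon$, the right side of (18) grows faster than every power of $\ln H$. The two theorems also determine the order of the optimal exponent on a long range of horizons.

**Corollary 1.** Fix $B,\bar\Omega,\bar p>0$ and performance functions with $\xi_1^\infty<1/2$. Consider the motions with $T(0)=\hat T(0)=\mathbf I_4$, $\|\Omega\|\le\bar\Omega$ and $\|P\|\le\bar p$, under Assumptions 1 and 2. Let $N^*(\varepsilon,H)$ be the least worst-case value of $N(H)$ among filters that ensure (4) on $[0,H]$. For all sufficiently small $\varepsilon$ and all $H$ with $\exp(\ln^2(1/\varepsilon))\le H\le\exp(1/\varepsilon)$,

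$$
H^{1/(40\ln(1/\varepsilon))}\le N^*(\varepsilon,H)\le H^{21/\ln(1/\varepsilon)} .
$$

**Proof.** The lower bound follows from (18), since $\lambda\le2\ln(1/\varepsilon)$.

For the upper bound take $\rho=3\varepsilon$ and $\eta=\varepsilon$, so that (9) holds for small $\varepsilon$. As $\varepsilon\to0$, uniformly in this range of $H$, one has $\ln\Gamma(H)\le(1+o(1))\ln H$ and $\ln\ln\Gamma(H)=o(\ln H/\ln(1/\varepsilon))$. Now apply (10). ∎

## VI. Conclusion

Under a constant velocity bias with a known bound, prescribed performance on $\mathbb{SE}(3)$ requires neither exact nor continuous pose measurements. The proposed filter meets any performance bounds that satisfy (9), and it is exact in finite time without noise. For bounded position and $\rho>6\varepsilon$, its average measurement rate tends to zero.

For small noise, the optimal exponent of the measurement count has order $1/\ln(1/\varepsilon)$ on the horizons of Corollary 1. For fixed $\varepsilon$ and $H\to\infty$, the upper and lower bounds do not match, because of the term $\ln\ln H$ in $\lambda$. Closing this gap, and attaining (10) with a computationally light filter, remain open.

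## Appendix A: Proof of Lemma 1

The hypothesis on $X$ allows $p_0=0$ on every subinterval. For $j\ge1$ the proof is by induction on $n$.

Let $n=0$. The term of order $i$ in the Peano–Baker series is a polynomial of degree at most $i$, with coefficient norm at most $(q/2)^i/i!$. Let $p_j$ be the sum of the terms of orders $1,\dots,j$. Then $\|p_j\|_1\le\exp(q/2)-1\le1$, and the remainder is at most $(q/2)^{j+1}\exp(q/2)\le q^{j+1}$.

Assume the lemma for $n$, with $D=3^n$. Split an interval that is admissible for $n+1$ into $L$ consecutive intervals that are admissible for $n$. Let $p_{l,i}$ be the polynomials of the $l$th interval, with $p_{l,0}=0$, and put $g_{l,i}=p_{l,i}-p_{l,i-1}$. On $X$, the transition matrix of that interval equals $\mathbf I+\sum_{i\ge1}g_{l,i}$. Moreover,

$$
\deg g_{l,i}\le Di,\qquad \sup_X\|g_{l,i}\|\le2q^i,\qquad \|g_{l,i}\|_1\le2q^{-(D-1)i}.
$$

Define polynomials $h_i$ by the formal identity

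$$
\Big(\mathbf I+\sum_{i\ge1}g_{L,i}z^i\Big)\cdots\Big(\mathbf I+\sum_{i\ge1}g_{1,i}z^i\Big)=\mathbf I+\sum_{i\ge1}h_iz^i .
$$

Then $\deg h_i\le Di$. By absolute convergence, the transition matrix of the whole interval equals $\mathbf I+\sum_ih_i$ on $X$. Take $p_j=\sum_{i=1}^{2j+1}h_i$, which has degree at most $3Dj$.

If a submultiplicative seminorm $\|\cdot\|_*$ and a number $z>0$ satisfy $\|g_{l,i}\|_*z^i\le2(4L)^{-i}$ for all $l$ and $i$, then

$$
\sum_{i\ge1}\|h_i\|_*z^i\le\Big(1+\frac{2}{4L-1}\Big)^L-1\le\exp(2/3)-1<1. \tag{21}
$$

Apply (21) to the supremum over $X$, with $z=1/(4Lq)\ge q^{-1/2}$. This gives

$$
\sum_{i>2j+1}\sup_X\|h_i\|\le z^{-(2j+2)}\le q^{j+1}.
$$

Apply (21) to $\|\cdot\|_1$, with $z=q^{D-1}/(4L)\in[q^{D-1/2},1)$. This gives $\|p_j\|_1\le z^{-3j}\le q^{-(3D-1)j}$. All three claims thus hold with $3D$ in place of $D$. ∎

## Appendix B: Proof of Lemma 2

Let $M\le(Dm+1)^6$ be the number of monomials of degree at most $Dm$. Let $\phi_j\in\mathbb R^M$ list their values at $x_j$, and let $v_i$ be the coefficient vector of $f_i^m$. Then $\|\phi_j\|^2\le M$, $\|v_i\|\le Q^m$ and $v_i^\top\phi_j=f_i(x_j)^m$. Put

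$$
\Sigma_i=Q^{-2m}\mathbf I_M+\sum_{j>i}\phi_j\phi_j^\top,\qquad i=0,\dots,J .
$$

For $i\ge1$ one has $v_i^\top\Sigma_iv_i\le1+J\kappa^{2m}\le2$. The Cauchy–Schwarz inequality gives $1\le(v_i^\top\phi_i)^2\le2\,\phi_i^\top\Sigma_i^{-1}\phi_i$. Hence

$$
\det\Sigma_{i-1}=(1+\phi_i^\top\Sigma_i^{-1}\phi_i)\det\Sigma_i\ge\tfrac32\det\Sigma_i .
$$

On the other hand, $\det\Sigma_0\le(\mathrm{Tr}\{\Sigma_0\}/M)^M\le(Q^{-2m}+J)^M$ and $\det\Sigma_J=Q^{-2mM}$. Therefore $(3/2)^J\le(1+JQ^{2m})^M$. Taking logarithms proves the lemma. ∎

## Appendix C: Proof of Lemma 3

A *word* is a finite product of factors $\exp(x[u]_\times/(4m))$, where the unit vectors $u$ do not depend on $x$. The inverse of a word, and its conjugate by a fixed rotation, are words of the same length.

*Construction.* Let $a_1,a_2,a_3$ be the standard basis of $\mathbb R^3$. Let $O_0=\mathrm{diag}(-1,-1,1)$, and choose rotations $O_1,O_2$ with $O_ia_3=a_i$. For a rotation $g$ put

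$$
g_i=O_i\,g\,O_0gO_0^\top O_i^\top\quad(i=1,2),\qquad \mathcal C(g)=g_1g_2g_1^{-1}g_2^{-1}.
$$

Thus $\mathcal C(g)$ is a product of eight conjugates of $g^{\pm1}$.

If $g=\exp[v]_\times$ with $v$ small, then $g_i$ has rotation vector $2v_3a_i+O(\|v\|^2)$. By the Baker–Campbell–Hausdorff formula, $\mathcal C(g)=\exp[\Psi(v)]_\times$, where $\Psi$ is analytic near zero and

$$
\Psi(v)=4v_3^2a_3+O(\|v\|^3).
$$

Define $w_0=\exp(x[a_3]_\times/(4m))$ and $w_{k+1}=\mathcal C(w_k)^m$. The word $w_k$ has length $(8m)^k$. It equals $\exp([y_k]_\times/(4m))$, where $y_0=xa_3$ and, as long as $\|y_k\|\le4$,

$$
y_{k+1}=4m^2\Psi\big(y_k/(4m)\big)=z_k^2a_3+\mathcal R(y_k),\qquad z_k=a_3^\top y_k. \tag{22}
$$

Here $\mathcal R(y)=O(\|y\|^3/m)$, and its Jacobian $\mathcal R'(y)$ is $O(\|y\|^2/m)$. Choose $m_0$ so that, for $m\ge m_0$ and $\|y\|\le4$, formula (22) is valid and

$$
\|\mathcal R(y)\|\le10^{-3}\|y\|^3,\qquad\|\mathcal R'(y)\|\le10^{-3}\|y\|^2. \tag{23}
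$$

*Dependence on $x$.* The claim is that there are numbers $2=x_0>x_1>\dots>1/2$ with $z_k(x_k)=2$ such that, on $(0,x_k]$,

$$
0<z_k\le2,\qquad \|y_k\|\le2z_k,\qquad \|y_k'\|\le2z_k',\qquad \frac{xz_k'}{z_k}\ge(3/2)^k, \tag{24}
$$

where primes denote derivatives in $x$.

This is clear for $k=0$. If it holds for $k$, then (22) and (23) give, on $(0,x_k]$,

$$
y_{k+1}=z_k^2(a_3+\zeta),\qquad y_{k+1}'=2z_kz_k'(a_3+\bar\zeta),\qquad \|\zeta\|,\|\bar\zeta\|\le0.02 .
$$

Hence $z_{k+1}>0$, and the last three inequalities of (24) hold for $k+1$, since $2\cdot0.98/1.02>3/2$. In particular $z_{k+1}$ is increasing, and $z_{k+1}(x_k)>2$. The inequality $z_{k+1}\le1.02z_k^2$ also shows inductively that $z_{k+1}(1/2)\le1/2$. So $x_{k+1}$ exists in $(1/2,x_k)$, which proves the claim.

Put $x_*=x_n$. Integrating the last inequality of (24) gives

$$
z_n(x)\le2(x/x_*)^{(3/2)^n}\qquad(0<x\le x_*). \tag{25}
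$$

*Partial products.* Let $0<x\le x_*$. By (24), $\angle w_k\le1/m$ for $k\le n$. Likewise $\angle\,\mathcal C(w_k)^j\le1/m$ for $k<n$ and $j\le m$, since this rotation has rotation vector $(j/m)y_{k+1}/(4m)$.

Let $\pi_k$ be the largest angle of an initial or final segment of $w_k$. The same bound holds for the conjugates of $w_k^{\pm1}$. An initial or final segment of $w_{k+1}$ consists of a power of $\mathcal C(w_k)$, at most seven complete conjugates of $w_k^{\pm1}$, and an initial or final segment of one more. Thus $\pi_{k+1}\le\pi_k+8/m$. Since $\pi_0\le1/m$, one obtains $\pi_n\le9n/m$.

*The final word.* By (24), $\alpha=\angle w_n(x_*)$ lies in $[1/(2m),1/m]$. Let $M=\lfloor\pi/\alpha\rfloor\le7m$, and take $W_K=w_n^M$. Then $K\le7m(8m)^n$ and $\angle W_K(x_*)=M\alpha\ge\pi-1/m$.

For $j\le M$ and $0<x\le x_*$, (24) and (25) give

$$
\angle w_n(x)^j\le7m\cdot\frac{2z_n(x)}{4m}\le7(x/x_*)^{(3/2)^n}.
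$$

Each $W_l$ is the product of such a power and a segment of angle at most $\pi_n$. This proves the lemma. ∎
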